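# How Wide Must the Beam Be? Lower Bounds for Iterative and One-Pass Keyword Spotting with Double Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to spot a keyword when its score is averaged first within each phone and then over the phones. The keyword has $J\ge3$ one-state phones without skips, the utterance has $N$ frames, and local costs lie in $[0,1]$. We show that every beam search keeping $K$ paths per phone has worst-case additive error $\Omega(K^{-4/3})$, already for $N=O(JK)$. Iterating does not remove the obstacle. For small $\delta$, a deterministic decoder that makes $p$ forward passes with $s$ bits of memory needs $ps=\Omega(J\delta^{-3/4})$ merely to accept or reject with margin $\delta$, already for $N=O(J\delta^{-3/2})$. For fixed $J$, this also holds for randomized decoders. Finally, we give a one-pass pruning rule with error $\delta$ and beam width $O(\delta^{-3/4}\log N)$. The beam bound and the deterministic memory bound are thus tight up to logarithmic factors.

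## 1 Introduction

This paper is concerned with the cost of *keyword spotting (KWS)* under *double normalization*. Local log posteriors are averaged over the frames of each phone, and these averages are then averaged over the phones. The score comes from work on confidence measures [3, 12]. It was applied to KWS by Silaghi and Bourlard [10] (see also [11]), who found that it detects keywords better than a simple average over all frames.

For the simple average, [10] gives a very economical decoder, *Iterating Viterbi Decoding (IVD)*, later related to fractional programming [9]. One Viterbi pass, holding one number per state, tells whether the score is below a threshold. For double normalization, [10] resorts to a beam search. Its result is guaranteed when the beam is as wide as the longest allowed phone, $L_{max}$, although good results are reported with a beam of one. We know of no earlier bound on the accuracy attainable between these extremes, or of any result excluding a decoder as economical as IVD.

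We settle both questions in the worst case, up to logarithmic factors, for $J\ge3$ one-state phones with bounded costs and polynomially long utterances:

1. No pruning rule of width $K$ has error $o(K^{-4/3})$ (Theorem 1). Ranking paths by their current score, as in [10], has constant error at every width (Proposition 1).
2. For every deterministic decoder that reads the utterance forwards, passes times memory is $\Omega(J\delta^{-3/4})$ at margin $\delta$. A randomized version has a weaker dependence on $J$ (Theorem 2).
3. Width $O(\delta^{-3/4}\log N)$ suffices for error $\delta$ in one pass (Theorem 3).

The lower bounds are unconditional. Three ideas are borrowed. Repeating an indexing problem to defeat forward passes comes from lower bounds for recognizing well-parenthesized strings [7, 4, 6]. Counting approximating planes through polar bodies and Mahler's inequality is the method of Arya, da Fonseca and Mount [2]. Thinning dyadic blocks of a stream is standard for coresets [1].

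What is new is the family of hard utterances and the matching count of useful paths. General convex approximation in three dimensions [5] would suggest $1/\delta$ paths. The smaller exponent $3/4$ arises because competing paths in a phone share their frames.

All proofs are in the Appendix.

## 2 KWS with double normalization

An utterance $X$ is given by costs $c_t(q)\in[0,1]$, for frames $t=1,\dots,N$ and phones $q=1,\dots,J$. These stand for negative log posteriors after flooring and rescaling. Any such table can arise for a keyword with distinct phones, since the posteriors $e^{-c_t(q)}/J$ only shift all scores by $\log J$.

A *path* is a choice of boundaries $0\le b_0<b_1<\dots<b_J\le N$. Criterion (4) of [10] is

$$
D(X)=\min_{b_0<\dots<b_J}\ \frac1J\sum_{q=1}^J\frac1{b_q-b_{q-1}}\sum_{t=b_{q-1}+1}^{b_q}c_t(q). \tag{1}
$$

We consider two kinds of decoder.

A *beam decoder of width $K$* holds at most $K$ partial paths per phone after each frame. At the next frame, each path is extended within its phone and into the next phone, and a new path starts in phone 1. The decoder then prunes back to $K$ paths per phone. Its choice may depend arbitrarily on all frames read so far and on random bits. It returns the best score of a complete path that it formed. Its *error* is this score minus $D(X)$.

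A *$(p,s)$-decoder* reads the utterance from left to right $p$ times and retains $s$ bits between frames. Its updates are arbitrary and may depend on the frame and pass numbers. It *decides threshold $\Theta$ with margin $\delta$* if it rejects when $D(X)\ge\Theta$ and accepts when $D(X)\le\Theta-\delta$. A randomized decoder is a distribution over deterministic ones, and must be correct with probability at least $2/3$ on each such utterance.

## 3 Hard utterances

### 3.1 General description

We want many partial paths in one phone, each of which is clearly the best for some continuation. Their accumulated costs cannot be chosen freely: two paths that entered the phone $d$ frames apart have accumulated costs in it that differ by at most $d$. We respect this constraint by laying a $k^2\times k$ grid along the time axis, row by row. This gives $k^3$ paths, each of which can win by a margin of order $k^{-4}$.

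### 3.2 Construction

Fix an integer $k\ge2$. An *index* is a pair of integers $(i,j)$ with $0\le i<k^2$ and $1\le j\le k$. For indices $h=(i,j)$ and $z=(i',j')$, put

$$
\begin{aligned}
\ell_h&=4ki+2j, & \alpha_h&=-\frac{j}{k^3}, & U_h&=\frac{i^2+j^2}{k}-\alpha_h(\ell_h+2k^3),\\
\ell'_z&=2k^3+2k^2j'-ki', & \beta_z&=-\frac{i'}{2k^2}, & V_z&=\frac{i'^2+j'^2}{k}-\beta_z\ell'_z .
\end{aligned}
$$

The $\ell_h$ are distinct even integers in $[2,4k^3)$, and $k^3\le\ell'_z\le4k^3$.

**Lemma 1** *For all indices $h,z$,*

$$
\alpha_h+\frac{U_h+V_z}{\ell_h+\ell'_z}+\beta_z=\frac{(i-i')^2+(j-j')^2}{k(\ell_h+\ell'_z)}. \tag{2}
$$

*Moreover, $0\le V_z\le3\ell'_z$ and $|U_h-U_{h'}|\le6|\ell_h-\ell_{h'}|$. The last inequality also holds for $h'=(0,0)$, where $\ell=U=0$.*

Set

$$
\eta=\frac1{100},\qquad \theta=18\eta,\qquad g=\frac{\eta}{8k^4},\qquad G=\Big\lfloor\frac{J+1}4\Big\rfloor\ge\frac J6 .
$$

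For $\gamma=1,\dots,G$, *group* $\gamma$ consists of phones $4\gamma-3$, $4\gamma-2$ and $4\gamma-1$. We call them its *entry*, *middle* and *exit* phones. Phones outside the groups cost 0 on every frame.

The utterance is a sequence of *slots*. Each slot has a *head* of $4k^3$ frames followed by a *tail* of $12k^3$ frames. Starting from their common boundary, we number head frames $1,2,\dots$ backwards and tail frames $1,2,\dots$ forwards.

A *cell* is a pair (slot, group). It carries a bit $\xi_h$ for each index $h$, and one index $z$ called its *query*. These determine the group's costs in that slot:

- **Entry.** For each $h$, head frame $\ell_h+1$, the *mark of $h$*, costs $\eta(6+\alpha_h)+g\xi_h$.
- **Middle, in the head.** For each $h$, frames $1,\dots,\ell_h$ have total cost $\eta(6\ell_h+U_h)$. The cumulative cost is interpolated linearly between these lengths, starting from 0.
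- **Middle, in the tail.** Frames $1,\dots,\ell'_z$ each cost $\eta(6+V_z/\ell'_z)$.
- **Exit.** Tail frame $\ell'_z+1$, the *exit mark*, costs $\eta(6+\beta_z)$.

All other costs of these three phones are 1, including on any frames appended to reach length $N$. By Lemma 1, all costs lie in $[0,1]$. They are rationals of $O(\log k)$ bits. The head depends only on the bits, and the tail only on the queries.

A cell is a *hit* if $\xi_z=0$. A *lane* is a sequence of cells $(\tau,1),(\tau+1,2),\dots,(\tau+G-1,G)$.

**Lemma 2** *(a) On every path, the three phone averages of a group sum to at least $\theta$. They sum to at least $\theta+g$ unless, for some hit of this group with query $z$, the entry phone occupies exactly the mark of $z$ and the exit phone occupies exactly the exit mark of that cell.*

*(b) If a lane contains $d$ hits, some path has score $(G(\theta+g)-dg)/J$ and no phone longer than $16k^3$ frames.*

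## 4 One-pass keyword spotting

At the end of a head, a beam decoder must choose its survivors without having seen the query.

**Theorem 1** *Let $J\ge3$, $K\ge1$, $k=\lceil(2K)^{1/3}\rceil$ and $N\ge16Jk^3$. Every beam decoder of width $K$ has expected error at least $1/(9600k^4)=\Omega(K^{-4/3})$ on some utterance of length $N$.*

The search of [10, Section 6] keeps the paths with the best current score. It also applies pairwise reductions. We call such a reduction *safe* if it discards a path only for another that is at least as good on every continuation. This combination is far from the bound of Theorem 1.

**Proposition 1** *For $J=3$ and every $K$, keeping the $K$ best current scores per phone has error above $1/20$ on some utterance of $108K+2$ frames, with or without safe pairwise reductions.*

## 5 Iterated decoding

A second pass could learn the query of one slot before rereading its head. With many slots, however, the few bits carried between passes say almost nothing about a typical query.

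**Theorem 2** *Let $J\ge3$, $k\ge2$, $N\ge3200Jk^6$ and $\Theta=G(\theta+g)/J$. Suppose that a $(p,s)$-decoder decides $\Theta$ on utterances of length $N$, and that either*

*(a) it is deterministic and has margin $\delta\le1/(14400k^4)$, or*

*(b) it is randomized and has margin $\delta\le1/(800Jk^4)$.*

*Then $ps>Jk^3/480$.*

Take the largest admissible $k$. Case (a) gives $ps=\Omega(J\delta^{-3/4})$ for small $\delta$. Case (b) gives $ps=\Omega(J^{1/4}\delta^{-3/4})$ for small $J\delta$.

In particular, consider any deterministic iteration of forward Viterbi-like passes that holds a constant number of $O(\log(N/\delta))$-bit values per state. However it updates its filler scores, it needs $\Omega(\delta^{-3/4}/\log(N/\delta))$ passes. Under simple normalization, the same decision takes one pass.

Theorems 1 and 2 remain true if (1) is restricted to phone durations of at most $L_{max}\ge16k^3$, because both parts of Lemma 2 do. Exact decoding therefore needs width $\Omega(L_{max})$, so the sufficient condition of [10] is best possible up to a constant. It also needs $ps=\Omega(JL_{max})$, even with randomization, on utterances of length $O(JL_{max}^2)$.

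## 6 Pruning that attains the bound

### 6.1 Counting the useful paths

A partial path in a phone is described by a triple $h=(a_h,S_h,\ell_h)$. Here $a_h$ is the sum of the averages of its completed phones, and $S_h$ and $\ell_h$ are its cost and length in the current phone. A *continuation* $z=(S',\ell')$, with $0\le S'\le\ell'$, finishes the phone with value

$$
v_h(z)=a_h+\frac{S_h+S'}{\ell_h+\ell'} .
$$

Clearing the denominator turns comparisons between paths into a bilinear problem in the plane. In these coordinates the useful paths lie on a Lipschitz curve, which leads to the following count.

**Lemma 3** *Let $0<\rho\le1$. Let $x_1,\dots,x_M\in\mathbb R^2$ lie on the graph of a 1-Lipschitz function on $[1,2]$, and let $y_1,\dots,y_M\in\mathbb R^2$ have pairwise distances at most 3. Suppose that, for some reals $\varphi_i,\psi_j$, the numbers $E_{ij}=\varphi_i+\psi_j-\langle x_i,y_j\rangle$ satisfy*

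$$
E_{ij}\ge0,\qquad E_{ii}=0,\qquad E_{ij}+E_{ji}>\rho\quad(i\ne j).
$$

*Then $M\le75\rho^{-3/4}$.*

**Lemma 4** *Let $0<\varepsilon\le1$. Let $H$ be a nonempty set of partial paths in the same phone at the same frame, with distinct lengths in $(n,2n]$. There is a subset $H'$ of size $O(\varepsilon^{-3/4})$ such that, for every continuation,*

$$
\min_{h\in H'}v_h(z)\le\min_{h\in H}v_h(z)+\varepsilon\sqrt{\frac n{n+\ell'}} . \tag{3}
$$

The square root in (3) keeps the errors of repeated pruning from accumulating.

### 6.2 The algorithm

A path has *boundary* $b$ if it entered its current phone at frame $b+1$. A *block of size $n$*, for $n$ a power of two, is an interval of boundaries $[un,(u+1)n)$ with $u\ge0$ an integer. Put $\tilde F_0(t)=0$ for all $t\ge0$, and $\tilde F_q(0)=\infty$ for $q\ge1$. For each frame $t$ and phone $q$:

1. If $\tilde F_{q-1}(t-1)$ is finite, insert a path with boundary $t-1$ and $a=\tilde F_{q-1}(t-1)$.
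2. Extend all paths of phone $q$ by frame $t$.
3. For each block with $(u+2)n=t$, thin its surviving paths by Lemma 4.
4. Set $\tilde F_q(t)=\min_h(a_h+S_h/\ell_h)$ over the survivors.

The result is $\min_t\tilde F_J(t)/J$.

**Theorem 3** *For $0<\delta\le1$, $N\ge2$ and $\varepsilon=\delta/5$, this deterministic beam decoder has error at most $\delta$ and width $O(\delta^{-3/4}\log N)$. A version with rounding estimates $D(X)$ within $\delta$ in one pass, using $O(J\delta^{-3/4}\log N\log(JN/\delta))$ bits and time polynomial in $J$, $N$ and $1/\delta$.*

Some dependence of the width on $N$ is unavoidable.

**Proposition 2** *For $J=3$, every beam decoder of width $K$ has expected error at least $1/(240K)$ on some utterance of length $(8K)^{4K+2}$.*

## 7 Conclusions

With one-state phones, bounded costs and polynomially long utterances, accuracy $\delta$ under double normalization costs $\delta^{-3/4}$ paths per phone, up to a logarithmic factor. A suitable one-pass search achieves this. No deterministic iteration of forward passes lowers the product of passes and memory by more than logarithmic factors, so the economy of IVD does not extend to this score.

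These are asymptotic worst-case results with unoptimized constants. They do not conflict with the good behavior of narrow beams on speech reported in [10]. The exact dependence on $N$, the dependence on $J$ for randomized decoders, and the power of backward passes remain open.

## References

[1] Agarwal, P.K., Har-Peled, S., and Varadarajan, K.R., "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[2] Arya, S., da Fonseca, G.D., and Mount, D.M., "Optimal area-sensitive bounds for polytope approximation," *Proc. of SoCG*, 2012; arXiv:2306.15648.

[3] Bernardis, G. and Bourlard, H., "Improving posterior-based confidence measures in hybrid HMM/ANN speech recognition systems," *Proc. of ICSLP*, pp. 775-778, 1998.

[4] Chakrabarti, A., Cormode, G., Kondapally, R., and McGregor, A., "Information cost tradeoffs for augmented index and streaming language recognition," *Proc. of FOCS*, 2010; arXiv:1004.3304.

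[5] Dudley, R.M., "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[6] Jain, R. and Nayak, A., "The space complexity of recognizing well-parenthesized expressions in the streaming model: the index function revisited," *IEEE Trans. on Information Theory*, vol. 60, 2014.

[7] Magniez, F., Mathieu, C., and Nayak, A., "Recognizing well-parenthesized expressions in the streaming model," *Proc. of STOC*, 2010.

[8] Mahler, K., "Ein Minimalproblem für konvexe Polygone," *Mathematica (Zutphen) B*, vol. 7, pp. 118-127, 1939.

[9] Silaghi, M.C., "Iterative segmentation in keyword spotting: relation to fractional programming," Technical Report CS-2005-13, Florida Institute of Technology, 2005.

[10] Silaghi, M.-C. and Bourlard, H., "Iterative posterior-based keyword spotting without filler models: iterative Viterbi decoding and one-pass approach," IDIAP-RR 99-27, 2000.

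[11] Vargiya, R.V., *Keyword Spotting Using Normalization of Posterior Probability Confidence Measures*, M.S. thesis, Florida Institute of Technology, 2005.

[12] Williams, G. and Renals, S., "Confidence measures for hybrid HMM/ANN speech recognition," *Proc. of Eurospeech*, pp. 1955-1958, 1997.

## Appendix

**Proof of Lemma 1.** Multiplying the left side of (2) by $\ell_h+\ell'_z$ gives

$$
\frac{i^2+j^2+i'^2+j'^2}{k}+\alpha_h(\ell'_z-2k^3)+\beta_z\ell_h .
$$

The second term is $-2jj'/k+ji'/k^2$ and the third is $-2ii'/k-ji'/k^2$. This proves (2). Also,

$$
0\le V_z/\ell'_z\le(k^4+k^2)/k^4+1/2\le3 .
$$

For two pairs $h,h'$ we have $\Delta\ell=4k\Delta i+2\Delta j$ and $|\Delta j|\le k$. Treating $\Delta i=0$ and $\Delta i\ne0$ separately gives $|\Delta i|\le|\Delta\ell|/(2k)$ and $|\Delta j|\le|\Delta\ell|/2$. Hence $i^2/k$ and $j^2/k$ each change by at most $|\Delta\ell|$. The remaining term of $U$ is $j(\ell+2k^3)/k^3$, and it changes by at most $6|\Delta j|+|\Delta\ell|/k^2\le4|\Delta\ell|$. □

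**Proof of Lemma 2.** (a) No two marks of a phone are adjacent. If the entry or exit phone occupies anything other than a single mark, at least a third of its frames therefore cost 1. Its average is then at least $1/3>\theta+g$.

Suppose that both phones occupy single marks, in slots $d\ge1$ apart. The middle phone lasts at most $(16d+8)k^3$ frames. It contains the last $8k^3$ frames of $d$ tails, all of cost 1, so its average is at least $1/3$.

The only remaining case is the mark of some $h$ followed by the exit mark of the same cell. By (2), the sum is

$$
\theta+g\xi_h+\eta\,\frac{(i-i')^2+(j-j')^2}{k(\ell_h+\ell'_z)} .
$$

The last term is 0 if $h=z$. Otherwise it is at least $g$, since $\ell_h+\ell'_z\le8k^3$.

(b) Take $h=z$ in each cell of the lane. The zero-cost phone between two groups fills the gap between their marks, which has between 1 and $16k^3$ frames. At most three phones follow the last group, and they take one frame each. □

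**Proof of Theorem 1.** Use $G$ slots. Let all bits be 0 in the cells $(\gamma,\gamma)$ and 1 in the other cells. Draw all queries independently and uniformly. By Lemma 2, $D(X)=G\theta/J$.

Group $\gamma$ contributes at least $\theta+g$ to the returned path unless that path uses the mark of the query in cell $(\gamma,\gamma)$ and the exit mark of that cell. In that case, its prefix was among the $K$ paths kept in the group's middle phone at the end of the head of slot $\gamma$.

The query is independent of those paths, so this has probability at most $K/k^3\le1/2$. The expected error is thus at least $gG/(2J)\ge g/12$. Some fixed choice of queries attains this bound. □

**Proof of Proposition 1.** Use a head of $100K+1$ frames and a tail of $8K+1$ frames, numbered as in Section 3.

- Phone 1 costs 0 at head frames $3,5,\dots,2K+1$, and $1/100$ at head frame $100K+1$.
- Phone 2 costs $1/100$ in the head and $1/4$ in the tail.
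- Phone 3 costs 0 at the last frame.

All other costs are 1. Call the listed frames of phones 1 and 3 marks. As in Lemma 2, the three averages sum to at least $1/3$ unless both phones occupy single marks.

Each of the $K$ zero-cost marks starts the strictly best current path in phone 1. In phone 2 these paths have current sum $1/100$, and all other paths have a larger one. None of the $K$ dominates another: the shorter wins if zero costs follow, and the longer wins if unit costs follow. They therefore fill the beam of phone 2 at the end of the head.

The returned sum is thus at least $2K/(10K)=1/5$. The discarded path from the earliest mark has sum $1/100+3/108<1/25$. Dividing the difference by 3 proves the claim. □

**Proof of Theorem 2.** Put $r=\lfloor(k^3-1)/2\rfloor\ge k^3/4$, $m=Gr$ and $T=400m$. We use $T$ slots, which fit in $N$ frames. Since $m/20\ge Jk^3/480$, it suffices to derive a contradiction from $ps\le m/20$. There are at most $T$ lanes, and fewer than $G^2\le TG/400$ cells lie on no lane.

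*Step 1: the inputs.* Name $2r$ of the indices $(w,\chi)$, with $w\in[r]$ and $\chi\in\{0,1\}$, and name one more index $*$. The head of slot $\tau$ encodes a string $Y_\tau\in\{0,1\}^{[G]\times[r]}$. In group $\gamma$, set $\xi_{(w,\chi)}=1$ exactly when $Y_\tau(\gamma,w)=\chi$. The bits of all remaining indices, including $*$, are 1.

The tail encodes a set $Q_\tau$ of positions $(\gamma,w)$, at most one per group, each with a check bit $\chi$. Such a group has query $(w,\chi)$, and the other groups have query $*$. Thus a cell is a hit exactly when it has a check bit that disagrees with $Y_\tau$.

Under the distribution $\mu$, the slots are independent, $Y_\tau$ is uniform, and $Q_\tau$ is independent of $Y_\tau$. In case (a), $Q_\tau$ has one uniform position in every group. In case (b), it is a single uniform position among all $m$. All check bits are correct, so $D(X)\ge\Theta$ by Lemma 2.

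*Step 2: heads that the decoder confuses.* Fix a deterministic decoder and a tuple $\sigma\in\{0,1\}^{ps}$ of proposed starting states for its $p$ passes. Run all passes side by side from $\sigma$. The joint state has $ps$ bits. Call $\sigma$ *true* for $X$ if its first state is the initial state and each later state is the final state of the preceding pass. Every $X$ has exactly one true tuple.

Given $\sigma$ and the slots before $\tau$, partition the possible strings by the joint state reached at the end of the head of slot $\tau$. Let $C_\tau$ be the class of $Y_\tau$.

Suppose we replace any of the $Y_\tau$ by members of their classes, keeping the tails fixed. By induction on $\tau$, the joint state after every slot is unchanged. Hence the replacement does not change whether $\sigma$ is true. If it is true, the output is also unchanged.

Let $\pi_\tau$ be the expected fraction of the check bits of slot $\tau$ that disagree with a uniform member of $C_\tau$. Condition on the earlier slots, and let $f_u$ be the fraction of strings in $C_\tau$ having a 1 at position $u$. Pinsker's inequality and the independence of the bits give, with information measured in nats,

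$$
\sum_u2\,\mathbb E(f_u-\tfrac12)^2\le\sum_uI(Y_\tau(u);C_\tau)\le I(Y_\tau;C_\tau)\le ps\ln2 .
$$

Given its class, $Y_\tau$ is uniform in that class. Therefore

$$
\mathbb E[\pi_\tau\mid\text{earlier slots}]=\frac1m\sum_u\mathbb E[2f_u(1-f_u)]\ge\frac12-\frac{\ln2}{20}>0.465 .
$$

By the Azuma–Hoeffding inequality for $[0,1]$-valued variables, $\frac1T\sum_\tau\pi_\tau<0.4$ has probability at most $e^{-2(0.065)^2T}=e^{-3.38m}$.

Call $X$ *typical* if $\frac1T\sum_\tau\pi_\tau\ge0.4$ for every $\sigma$, and so in particular for the true one. By a union bound, $X$ is atypical with probability at most $2^{ps}e^{-3.38m}<1/20$.

*Step 3: case (a).* Take a typical $X$ in the support of $\mu$, and its true tuple. The decoder rejects $X$. Replace each $Y_\tau$ by a member of $C_\tau$ that disagrees with at least $\pi_\tau G$ check bits. The decoder still rejects.

The new utterance has at least $0.4TG$ hits. Some lane therefore has at least $(0.4-1/400)G>G/3$ hits. By Lemma 2, the score is at most $\Theta-gG/(3J)\le\Theta-g/18\le\Theta-\delta$, a contradiction.

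*Step 4: case (b).* Let $\mu_\tau$ be $\mu$ with the check bit of slot $\tau$ reversed, and let $\nu=\frac1T\sum_\tau\mu_\tau$. Fix the decoder's random choices. Let $R_\sigma$ be the event that $\sigma$ is true and the decoder rejects.

By Step 2, $R_\sigma$ is determined by the slots other than $\tau$, together with $C_\tau$, $Q_\tau$ and the check bit of slot $\tau$. Apart from that bit, these data have the same law under $\mu$ and $\mu_\tau$. Given them, a value of the bit has probability $1-\pi_\tau$ under $\mu$ and $\pi_\tau$ under $\mu_\tau$. Hence

$$
\mu_\tau(R_\sigma)\ge\mathbb E_\mu\Big[\mathbf 1_{R_\sigma}\frac{\pi_\tau}{1-\pi_\tau}\Big].
$$

The function $\pi/(1-\pi)$ is increasing and convex, so on typical inputs its average over $\tau$ is at least $2/3$. Average over $\tau$, sum over $\sigma$, and then average over the random choices. This gives

$$
\Pr_\nu[\text{reject}]\ge\tfrac23\Big(\Pr_\mu[\text{reject}]-\tfrac1{20}\Big)\ge\tfrac23\Big(\tfrac23-\tfrac1{20}\Big)>0.41 .
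$$

Under $\nu$, however, one uniformly random cell is a hit. With probability at least $399/400$ it lies on a lane, and then $D(X)\le\Theta-g/J\le\Theta-\delta$. So $\Pr_\nu[\text{reject}]\le1/3+1/400$, a contradiction. □

**Proof of Lemma 3.** We use Mahler's inequality [8]. If $B$ is a planar convex body with the origin in its interior, and $B^\circ=\{v:\langle u,v\rangle\le1\text{ for all }u\in B\}$, then the areas satisfy $|B||B^\circ|\ge27/4$.

Apply Minty's change of variables $w_i=x_i+y_i$. The $w_i$ have pairwise distances at most $3+\sqrt2<5$. Put $\tilde E_{ij}=E_{ij}+\frac12|x_i-x_j|^2$. These numbers are nonnegative, vanish for $i=j$, and have the form $\tilde\varphi_i+\tilde\psi_j-\langle x_i,w_j\rangle$. Hence, for $i\ne j$,

$$
d_{ij}:=\langle x_j-x_i,w_j-w_i\rangle=\tilde E_{ij}+\tilde E_{ji}>\rho+|x_i-x_j|^2, \tag{4}
$$

and, for $j,l\ne i$,

$$
\langle x_j-x_i,w_l-w_i\rangle=\tilde E_{ji}+\tilde E_{il}-\tilde E_{jl}\le d_{ij}+d_{il}. \tag{5}
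$$

Let $B_i$ be the convex hull of the points $(x_j-x_i)/d_{ij}$, $j\neq i$, and the disc of radius $1/5$ about the origin. By (4), $B_i$ lies in the disc of radius $1/(2\sqrt\rho)$. Moreover,

$$
\langle u,w_l-w_i\rangle\le2d_{il}/\rho\qquad(u\in B_i,\ l\ne i). \tag{6}
$$

Indeed, the left side is at most $1+d_{il}/d_{ij}$ at the generating points by (5), and at most 1 on the disc. Both bounds are at most $2d_{il}/\rho$ by (4).

Define $P_i=x_i+\frac\rho5B_i$ and $Z_i=w_i+\frac13B_i^\circ$.

The $P_i$ are pairwise disjoint. Otherwise $x_l-x_i=\frac\rho5(u-u')$ for some $u\in B_i$ and $u'\in B_l$. Taking the inner product with $w_l-w_i$ and using (6) twice gives $d_{il}\le\frac45d_{il}$, which is impossible.

The $Z_i$ are also pairwise disjoint. Otherwise $w_l-w_i=\frac13(v-v')$ for some $v\in B_i^\circ$ and $v'\in B_l^\circ$. Taking the inner product with $x_l-x_i$ gives $d_{il}\le\frac23d_{il}$.

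Each $P_i$ lies within distance $\kappa=\sqrt\rho/10$ of the Lipschitz graph, so $\sum_i|P_i|\le4\kappa(1+2\kappa)\le\sqrt\rho$. Each $Z_i$ lies within $5/3$ of $w_i$, and hence within 7 of $w_1$, so $\sum_i|Z_i|\le49\pi$. Mahler's inequality gives $\sqrt{|P_i||Z_i|}\ge\frac\rho{15}\sqrt{27/4}\ge\rho/6$. By Cauchy–Schwarz,

$$
M\rho/6\le\big(49\pi\sqrt\rho\,\big)^{1/2},
$$

and so $M\le75\rho^{-3/4}$. □

**Proof of Lemma 4.** Let $v(z)=\min_{h\in H}v_h(z)$, attained by $h(z)$. The paths share their most recent frames. If $\ell_h>\ell_{h'}$, the phone average of $h$ is a convex combination of that of $h'$ and a number in $[0,1]$, the latter with weight $(\ell_h-\ell_{h'})/(\ell_h+\ell')$. Thus

$$
\big|(v_h(z)-a_h)-(v_{h'}(z)-a_{h'})\big|\le\frac{|\ell_h-\ell_{h'}|}{n+\ell'} . \tag{7}
$$

For $\lambda=1,2,4,\dots$, let class $\lambda$ consist of the continuations with $\lambda n\le n+\ell'<2\lambda n$.

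First keep a path with the smallest $a_h$. By (7), its error is at most $n/(n+\ell')$. This gives (3) for all classes with $\lambda>\varepsilon^{-2}$.

Now fix $\lambda\le\varepsilon^{-2}$, and call $h$ *useful* if $h=h(z)$ for some $z$ in this class. For useful $h$ and $h'$, apply (7) at a continuation where each is optimal. This gives $\lambda|a_h-a_{h'}|\le|\ell_h-\ell_{h'}|/n$. Put

$$
x_h=\Big(\frac{\ell_h}n,\ \lambda a_h\Big),\qquad y_z=\Big(v(z),\ -\frac{\ell'}{\lambda n}\Big).
$$

The useful $x_h$ lie on the graph of a 1-Lipschitz function on $[1,2]$. The useful $a_h$ differ by at most 1, so each coordinate of $y_z$ ranges within an interval of length 2. Furthermore,

$$
E(h,z):=\frac{\ell_h+\ell'}n\big(v_h(z)-v(z)\big)=\frac{a_h\ell_h+S_h}n+\frac{S'-v(z)\ell'}n-\langle x_h,y_z\rangle
$$

is nonnegative and vanishes at $h=h(z)$.

Let $\rho=\varepsilon\sqrt\lambda/2\le1$. Choose a maximal family $z_1,\dots,z_M$ in the class such that $E(h(z_i),z_j)+E(h(z_j),z_i)>\rho$ for all $i\ne j$. By Lemma 3, $M\le75\rho^{-3/4}$. Keep the paths $h(z_i)$.

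By maximality, every $z$ in the class has $E(h(z_i),z)\le\rho$ for some $i$. The error of this path is at most

$$
\frac\rho\lambda=\frac{\varepsilon}{2\sqrt\lambda}\le\varepsilon\sqrt{\frac n{n+\ell'}} .
$$

In total we keep at most $1+\sum_\lambda75(\varepsilon\sqrt\lambda/2)^{-3/4}=O(\varepsilon^{-3/4})$ paths. □

**Proof of Theorem 3.** *Width.* When a block of size $n$ is thinned, its paths have lengths in $(n,2n]$, so Lemma 4 applies. After frame $t$, every boundary except $t-1$ lies in a thinned block whose parent has not yet been thinned. The right endpoint of such a block of size $n$ lies in $(t-3n,t-n]$. There are thus at most two such blocks of each size, and the width is $O(\varepsilon^{-3/4}\log N)$.

*Error.* Fix a path inserted in phone $q$ with boundary $b$, and an end frame $e=b+R$. Let $t_n$ be the thinning time of the block of size $n$ containing $b$. Then $b+n<t_n\le b+2n$, so these times increase with $n$.

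Follow a representative, initially the path itself. At each $t_n\le e$, replace it by the survivor of that block which is best for the actual continuation up to $e$. This survivor is not threatened again before $t_{2n}$. At each replacement, $n<R$ and

$$
n+\ell'=n+e-t_n\ge\max(n,R-n)\ge R/2 .
$$

By (3), the total loss, summed over powers of two, is at most

$$
\varepsilon\sum_{n<R}\sqrt{2n/R}\le\frac{\sqrt2\,\varepsilon}{1-2^{-1/2}}<5\varepsilon .
$$

Hence, for all $b<e$,

$$
\tilde F_q(e)\le\tilde F_{q-1}(b)+\frac1{e-b}\sum_{t=b+1}^ec_t(q)+5\varepsilon .
$$

Apply this along an optimal path and divide by $J$. The result is at most $D(X)+5\varepsilon$. It is the score of an actual path, so it is at least $D(X)$.

*Bits and time.* Take instead for $\varepsilon$ a power of two in $(\delta/14,\delta/7]$. Round each cost, and each inserted value $a$, down to a multiple of $\varepsilon$. This adds at most $2\varepsilon$ of error per phone, and each path now takes $O(\log(JN/\delta))$ bits.

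Only continuations with integer $\ell'\le N$ and $S'$ a multiple of $\varepsilon$ can occur. A greedy scan of these constructs the maximal families of Lemma 4, in polynomial time and within the stated memory. □

**Proof of Proposition 2.** Let $m=2K$ and $R=4m$, and draw $i$ uniformly from $[m]$. Use a head of $R^{2m}+1$ frames, and let the rest of the utterance be the tail.

- Phone 1 costs $(1-j/m)/10$ at head frame $R^{2j}+1$, called mark $j$, for each $j\in[m]$.
- Phone 2 costs $1/5$ in the head and 0 in the tail.
- Phone 3 costs 0 at tail frame $R^{2i+1}+1$, its only mark.

All other costs are 1. As before, the three averages sum to at least $1/3$ unless phones 1 and 3 occupy single marks. The path from mark $j$ has sum

$$
\frac1{10}\Big(1-\frac jm+\frac{2R^{2j}}{R^{2j}+R^{2i+1}}\Big).
$$

For $j=i$, the bracket is at most $1-i/m+1/(2m)$. For $j<i$, it is at least $1-i/m+1/m$. For $j>i$, it is at least $1\ge1-i/m+1/m$. Every other path therefore scores at least $1/(60m)$ worse than the path from mark $i$.

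The head does not depend on $i$, so that path survives the head with probability at most $1/2$. The expected error is at least $1/(120m)=1/(240K)$, and some fixed $i$ attains this bound. □
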